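\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\wto}{\stackrel{w}{\to}}

\begin{document}

\begin{center}
\Large\bf A Short Proof of the Limit Theorem for Variance Ratios\\
of Sequentially Updated Residuals
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.7cm

\noindent{\bf Abstract:} To detect that the errors of a polynomial
regression have stopped following a random walk, one can refit the
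trend after each observation and monitor a weighted variance ratio of
the residuals. Steland established a functional central limit theorem
for this ratio by way of a two-parameter residual process. We give a
direct proof. Once the current sample is stretched over the unit
interval, the statistic and its limit are exact values of the same
deterministic function, and the theorem follows from the continuity of
that function. The argument covers every admissible start of the
summation, including the boundary case in which the limiting
denominator vanishes.

\medskip
\noindent{\bf Keywords:} Control chart; Functional central limit
theorem; Orthogonal projection; Polynomial trend; Unit root.

\section{INTRODUCTION}

\noindent Accumulated wear, asset prices, and economic output are often
described by a smooth trend plus a random walk. Inference for such data
changes completely if the deviations from the trend become stationary,
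so one would like to notice this while the data are still arriving.

A convenient statistic for this purpose divides the sum of squared
partial sums by the sum of squares. It goes back to the KPSS test of
Kwiatkowski et al.\ (1992) and the unit root test of Breitung (2002).
Steland (2007) added kernel weights and turned it into a control chart.
Steland (2010) treated the model
\begin{equation}\label{Model}
  Y_t=\beta_0+\beta_1t+\dots+\beta_pt^p+\epsilon_t,\qquad t\in\N,
\end{equation}
with known degree $p\ge0$ and unknown coefficients, recomputing all
least squares residuals at each time point. The main result of that
paper, its Theorem~3.3, gives the weak limit of the resulting variance
ratio process under random walk errors.

The original proof, the only one known to us, has several stages. A
limit theorem for weighted sums of the errors, asymptotics of power
sums, and a perturbation bound for inverse matrices give a limit
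theorem for the residuals in a two-parameter Skorohod space. Joint
convergence of numerator and denominator is then obtained from
finite-dimensional distributions and tightness, and finally the ratio
is taken.

The proof given here needs no intermediate limit theorem. We place the
$n$ available observations on $(0,1]$ and regard the rounding map
$x\mapsto\lceil nx\rceil/n$ as a variable, called a \emph{clock}. A
single function $\Phi$ then returns the statistic when the clock is the
rounding map, and the limit when the clock is the identity. Both
representations are exact, so there are no remainder terms to estimate.
Continuity of $\Phi$ comes from the Gram--Schmidt formulas, and
uniformity over the monitoring period comes from compactness.

The tools are classical. Limits of partial sums of regression residuals
were found by MacNeill (1978) and Bischoff (1998). Treating them as
orthogonal projections in a function space is the geometric approach of
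Bischoff (2002) and Bischoff and Somayasa (2009), which is the closest
in spirit to ours. For integrated series, the description of detrended
Brownian motion as an $L^2$ projection residual is standard; see Park
and Phillips (1988), and Kvist and Vera-Vald\'es (2026) for a recent use
with varying windows. Almost sure representations are used in Steland
(2007, 2010) as well. What we add is the common representation by
$\Phi$ and its use to bypass the stages above.

Section~2 fixes the setting. Section~3 states two lemmas, the theorem,
and its consequence for the control chart. The complete proof of the
theorem is in Appendix~A. Appendix~B concerns the control chart only.

\section{SETTING AND MONITORING METHOD}

\subsection{Errors and Assumptions}

\noindent We work throughout in model (\ref{Model}) under the null
hypothesis
\[
  H_0:\ \epsilon_t=\epsilon_{t-1}+u_t\quad\text{for all }t\in\N .
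\]
Put $S_T(r)=T^{-1/2}\sum_{i=1}^{\fl{Tr}}u_i$, $r\in[0,1]$. Let $B$ be a
standard Brownian motion and let $\wto$ denote weak convergence. Our
assumptions on the increments, the kernel $K$, and the bandwidth
$h=h_T>0$ are as follows.
\begin{itemize}
\item[(F)] $S_T\wto\eta B$ in $D[0,1]$, as $T\to\infty$, for some
$\eta\in(0,\infty)$.
\item[(K)] $K:\R\to\R$ is bounded and continuous, and
$T/h_T\to\zeta<\infty$.
\end{itemize}
These are implied by the hypotheses of Steland (2010). His
condition~(E) consists of (F) together with stationarity and moment
conditions, and his kernels are bounded and Lipschitz continuous.

\subsection{Statistic and Stopping Time}

\noindent Fix $\kappa\in(0,1)$ and, for large $T$, integers $g_T$ such
that
\[
  1\le g_T\le\fl{T\kappa},\qquad g_T/T\to\gamma\in[0,\kappa].
\]
Let $\widehat\epsilon_1(n),\dots,\widehat\epsilon_n(n)$ be the residuals
of the least squares fit of (\ref{Model}) to $Y_1,\dots,Y_n$. With the
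convention $0/0=0$, used throughout, set
\begin{equation}\label{DefU}
  U_{T,n}=\frac{n^{-4}\sum_{i=g_T}^n
  \bigl(\sum_{j=1}^i\widehat\epsilon_j(n)\bigr)^2K((i-n)/h)}
  {n^{-2}\sum_{i=g_T}^n\widehat\epsilon_i(n)^2}.
\end{equation}
The variance ratio process and the chart with control limit $c>0$ are
\[
  V_T(s)=U_{T,\fl{Ts}},\quad s\in[\kappa,1],\qquad
  R_T=\inf\{\fl{T\kappa}\le n\le T:U_{T,n}\le c\},
\]
where $\inf\emptyset=\infty$.

\subsection{Skorohod Representation}

\noindent We use one textbook fact about weak convergence. If
$X_T\wto X$ in $D[0,1]$, then there are copies of $X_T$ and $X$ on a
common probability space such that $X_T\to X$ almost surely (a.s.) in
the Skorohod metric. If $X$ is continuous, this convergence is uniform.
See Billingsley (1999, Theorem~6.7 and Sec.~12).

\section{ASYMPTOTIC RESULTS FOR RANDOM WALK ERRORS}

\noindent Let $\mathbf v(x)=(1,x,\dots,x^p)'$, and let
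$\mathbf H=\int_0^1\mathbf v(x)\mathbf v(x)'\,dx$ be the Hilbert matrix.
For $s\in[\kappa,1]$ and $0\le r\le s$ define
\begin{align}
  \calE(r,s)&=\eta\Bigl\{B(r)-s^{-1}\mathbf v(r/s)'\mathbf H^{-1}
  \int_0^s\mathbf v(t/s)B(t)\,dt\Bigr\},\label{DefE}\\
  \calV(s)&=\frac{s^{-2}\int_\gamma^s
  \bigl(\int_0^r\calE(t,s)\,dt\bigr)^2K(\zeta(r-s))\,dr}
  {\int_\gamma^s\calE(r,s)^2\,dr}.\label{DefV}
\end{align}
This is the limit process of Steland (2010, Theorem~3.3). The two
arguments of $\calE$ are interchanged in the statement printed there;
we follow the order used in his definition of $\calE$ and in his proof.

\subsection{One Function for the Statistic and its Limit}

\noindent Write $L^2=L^2(0,1]$. A \emph{clock} is a measurable function
$\tau$ on $(0,1]$ with $x\le\tau(x)\le1$ for all $x$. Given $y\in L^2$
and a clock $\tau$, let $e$ be $y$ minus its orthogonal projection onto
the span of the powers $1,\tau,\dots,\tau^p$. For $a\in[0,1]$ and
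$z\in\R$ put
\begin{equation}\label{DefPhi}
  \Phi(y,\tau,a,z)=
  \frac{\int_a^1\bigl(\int_0^{\tau(x)}e\bigr)^2K(z(\tau(x)-1))\,dx}
  {\int_a^1e^2}.
\end{equation}
Since $e$ is orthogonal to the constants, the Cauchy--Schwarz inequality
gives
\[
  \Bigl(\int_0^{\tau(x)}e\Bigr)^2=\Bigl(\int_{\tau(x)}^1e\Bigr)^2
  \le(1-a)\int_a^1e^2,\qquad x\ge a .
\]
Thus the numerator vanishes whenever the denominator does, and
\begin{equation}\label{Bound}
  |\Phi(y,\tau,a,z)|\le\|K\|_\infty(1-a)^2 .
\end{equation}

\begin{lemma}\label{Exact}
Let $s\in[\kappa,1]$, $n=\fl{Ts}$, and $\tau_n(x)=\lceil nx\rceil/n$.
Then
\begin{align}
  V_T(s)&=\Phi\bigl(S_T(\lceil n\,\cdot\,\rceil/T),\ \tau_n,\
  (g_T-1)/n,\ n/h\bigr),\label{RepT}\\
  \calV(s)&=\Phi\bigl(\eta B(s\,\cdot),\ \id,\ \gamma/s,\ \zeta s\bigr).
  \label{RepLim}
\end{align}
\end{lemma}

Each of the four arguments in (\ref{RepT}) approximates its counterpart
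in (\ref{RepLim}), so what remains is a question of continuity. We use
the $L^2$ norm for $y$ and the supremum norm for $\tau$. Call a function
\emph{nowhere polynomial} if there is no interval of positive length on
which it agrees almost everywhere with a polynomial of degree at
most~$p$.

\begin{lemma}\label{Cont}
If $y\in L^2$ is nowhere polynomial, then $\Phi$ is continuous at
$(y,\id,a,z)$ for all $a\in[0,1]$ and $z\in\R$.
\end{lemma}

\subsection{Limit of the Variance Ratio Process}

\noindent The two lemmas yield the main theorem of Steland (2010).

\begin{theorem}\label{Main}
Assume $H_0$, {\rm(F)}, and {\rm(K)}. For every $\kappa\in(0,1)$ and
$\gamma\in[0,\kappa]$,
\[
  V_T\wto\calV\qquad\text{in }D[\kappa,1],
\]
as $T\to\infty$. The process $\calV$ is a.s.\ continuous. For given $p$
and $\gamma$ it is determined by $K$, $\zeta$, and $B$, and it does not
depend on $\eta$.
\end{theorem}

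\begin{remark}
\begin{itemize}
\item[(i)] The original proof is written out for $\gamma=0$ and leaves
the passage to the ratio to the reader. If $\gamma<\kappa$, that step
requires the denominator in (\ref{DefV}) to be positive for all $s$
simultaneously. If $\gamma=\kappa$, the denominator is zero at
$s=\kappa$, and joint convergence of numerator and denominator is not
enough. Lemma~\ref{Cont} settles both cases.
\item[(ii)] In (F) one may replace $T^{-1/2}$ by any positive norming
constants and $\eta B$ by any c\`adl\`ag process $X$ that is a.s.\
nowhere polynomial. Indeed, a sequence converging to $X$ in the Skorohod
metric is uniformly bounded and satisfies $S_T(r_T)\to X(r)$ whenever
$r_T\to r$ and $X$ is continuous at $r$. Bounded convergence then gives
the two $L^2$ statements used in A.3, and the rest of the proof is
unchanged. Thus the limit is continuous even if $X$ has jumps.
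\end{itemize}
\end{remark}

\subsection{Limit of the Control Chart}

\noindent For completeness we also derive the limit law of the stopping
time, cf.\ Steland (2010, Corollary~3.1). Let
$\calR=\inf\{s\in[\kappa,1]:\calV(s)\le c\}$.

\begin{corollary}\label{Chart}
Under the assumptions of Theorem~\ref{Main},
$P(R_T/T\le t)\to P(\calR\le t)$ for every $c>0$ and every $t\in[0,1]$.
In particular, $R_T/T\to\calR$ in distribution on $[0,1]\cup\{\infty\}$.
\end{corollary}

The choice $t=1$ gives the asymptotic probability of a false alarm.

\section*{APPENDIX A: PROOF OF THE MAIN THEOREM}

\noindent{\bf A.1. Proof of Lemma~\ref{Exact}.}
Identify a vector in $\R^n$ with the step function that equals its $i$th
entry on the cell $((i-1)/n,i/n]$. This multiplies inner products by
$1/n$ and hence preserves orthogonal projections. The function
$\tau_n^j$ corresponds to $((i/n)^j)_{i\le n}$, so
$1,\tau_n,\dots,\tau_n^p$ span the regression space. The first argument
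in (\ref{RepT}) corresponds to
$T^{-1/2}(\epsilon_i-\epsilon_0)_{i\le n}$, which differs from
$T^{-1/2}(Y_i)_{i\le n}$ by an element of that space. Therefore, for $x$
in the $i$th cell,
\[
  e(x)=\frac{\widehat\epsilon_i(n)}{\sqrt T},\qquad
  \int_0^{\tau_n(x)}e=\frac1{n\sqrt T}\sum_{j=1}^i\widehat\epsilon_j(n),
  \qquad \frac nh(\tau_n(x)-1)=\frac{i-n}h .
\]
The integrals over $x$ in (\ref{DefPhi}) extend over the cells
$i=g_T,\dots,n$, and their quotient is (\ref{DefU}).

For the clock $\id$, the projection of $y$ is
$\mathbf v'\mathbf H^{-1}\int_0^1\mathbf vy$, because $\mathbf H$ is the
Gram matrix of the monomials. For $y=\eta B(s\,\cdot)$ this gives
$e(x)=\calE(sx,s)$. Rescaling the variables of integration by $s$
produces a factor $s^{-3}$ in the numerator of (\ref{DefPhi}) and
$s^{-1}$ in the denominator, which yields (\ref{DefV}). \hfill$\Box$

\bigskip
\noindent{\bf A.2. Proof of Lemma~\ref{Cont}.}
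For $a=1$ the claim follows from (\ref{Bound}). Let $a<1$ and
$(y_k,\tau_k,a_k,z_k)\to(y,\id,a,z)$, with residuals $e_k$ and $e$. The
Gram--Schmidt procedure involves only inner products, linear
combinations, and division by nonzero norms, so it is continuous at
every linearly independent system. Applied to
$(1,\tau_k,\dots,\tau_k^p)\to(1,x,\dots,x^p)$, it gives, for large $k$,
orthonormal functions $q_{k,j}$ that converge in $L^2$ to an orthonormal
basis of the polynomials of degree at most $p$. Hence
\[
  e_k=y_k-\sum_{j=0}^p\langle y_k,q_{k,j}\rangle q_{k,j}\to e
  \qquad\text{in }L^2 .
\]
It follows that $e_k^2\to e^2$ in $L^1$ and that
\[
  \sup_x\Bigl|\int_0^{\tau_k(x)}e_k-\int_0^xe\Bigr|
  \le\|e_k-e\|_2+\|\tau_k-\id\|_\infty^{1/2}\|e\|_2\to0 .
\]
So the denominators in (\ref{DefPhi}) converge to $\int_a^1e^2$, and the
numerators converge to the numerator of $\Phi(y,\id,a,z)$ by (K) and
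bounded convergence. Finally $\int_a^1e^2>0$, since otherwise $y$ would
agree with the polynomial $y-e$ almost everywhere on $(a,1]$.
\hfill$\Box$

\bigskip
\noindent{\bf A.3. Proof of Theorem~\ref{Main}.}
The process $V_T$ is a measurable function of $S_T$, so by Section~2.3
we may assume that $\|S_T-\eta B\|_\infty\to0$ a.s. Moreover, $B$ is
a.s.\ nowhere polynomial. Indeed, the countably many differences
$\sum_{j=0}^{p+1}(-1)^j\binom{p+1}{j}B(r+j\delta)$ with rational $r$ and
$\delta>0$ are nondegenerate normal variables, so a.s.\ none is zero,
whereas such differences vanish for polynomials of degree at most $p$.
Fix an outcome with both properties.

By uniform continuity of $B$, the map $s\mapsto\eta B(s\,\cdot)$ is
continuous from $[\kappa,1]$ to $L^2$, and its values are nowhere
polynomial. Thus $\calV$ is continuous by (\ref{RepLim}) and
Lemma~\ref{Cont}.

Let $s_T\to s$ in $[\kappa,1]$ along any sequence of horizons
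$T\to\infty$, and put $n=\fl{Ts_T}$. Then $n/T\to s>0$, whence
\[
  S_T(\lceil n\,\cdot\,\rceil/T)\to\eta B(s\,\cdot),\qquad
  \tau_n\to\id,\qquad \frac{g_T-1}n\to\frac\gamma s,\qquad
  \frac nh\to\zeta s .
\]
The first two limits are uniform, and in particular the first holds in
$L^2$. The two lemmas give $V_T(s_T)\to\calV(s)$, and therefore
$V_T(s_T)-\calV(s_T)\to0$. Since every sequence in $[\kappa,1]$ has a
convergent subsequence, this proves
\[
  \sup_{s\in[\kappa,1]}|V_T(s)-\calV(s)|\to0\qquad\text{a.s.},
\]
which implies weak convergence in $D[\kappa,1]$. The factor $\eta^2$
cancels in (\ref{DefV}). \hfill$\Box$

\section*{APPENDIX B: PROOF OF THE COROLLARY}

\noindent As in Steland (2007, Corollary~2.1), the task is to exclude an
atom at $c$. We do this by conditioning on all but one Gaussian
coordinate, an elementary case of the stratification method described
in Davydov et al.\ (1998).

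\bigskip
\noindent{\bf B.1. Proof of Corollary~\ref{Chart}.}
For $t<\kappa$ both probabilities are eventually zero. For
$t\in[\kappa,1]$ the two events are $\{\min_{[\kappa,t]}V_T\le c\}$ and
$\{M\le c\}$, where $M=\min_{[\kappa,t]}\calV$. By the uniform
convergence in A.3, it suffices to show that $P(M=c)=0$. If
$\gamma=\kappa$, then $M\le\calV(\kappa)=0<c$. So let $\gamma<\kappa$.

For $w\in C[0,1]$ let $N_s(w)$ and $D_s(w)$ be the numerator and
denominator of (\ref{DefV}) with $w$ in place of $\eta B$, and put
$Q_s=N_s-cD_s$. These are quadratic forms in $w$ and are continuous in
$s$. For $f_m(r)=\sin(mr)$, integration by parts gives
$\int_0^rx^jf_m(x)\,dx=O(1/m)$ uniformly in $r\in[0,1]$ and
$0\le j\le p$. Hence the polynomial subtracted in (\ref{DefE}) is
uniformly $O(1/m)$, and
\[
  N_s(f_m)\to0,\qquad D_s(f_m)\to(s-\gamma)/2\ge(\kappa-\gamma)/2,
\]
as $m\to\infty$, uniformly in $s\in[\kappa,1]$. Fix $f=f_m$ such that
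$Q_s(f)<0$ for all these $s$.

The nondegenerate normal variable $Z=\int_0^1f'\,dB\big/\int_0^1(f')^2$
is jointly Gaussian with $W=B-Zf$ and uncorrelated with it, hence
independent of it. Given $W$, the function
\[
  \psi(\lambda)=\min_{s\in[\kappa,t]}Q_s(W+\lambda f),\qquad\lambda\in\R,
\]
is an attained minimum of strictly concave parabolas. It is therefore
strictly concave and has at most two zeros, so $P(\psi(Z)=0)=0$. Since
$B$ is a.s.\ nowhere polynomial, a.s.\ $D_s(B)>0$ for all
$s\in[\kappa,1]$, and then $M=c$ implies $\psi(Z)=0$. \hfill$\Box$

\section*{REFERENCES}

\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt\parsep0pt}
\item Billingsley, P. (1999). \emph{Convergence of Probability
Measures}, 2nd edition, New York: Wiley.
\item Bischoff, W. (1998). A Functional Central Limit Theorem for
Regression Models, \emph{Annals of Statistics} 26: 1398--1410.
\item Bischoff, W. (2002). The Structure of Residual Partial Sums Limit
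Processes of Linear Regression Models, \emph{Theory of Stochastic
Processes} 8: 23--28.
\item Bischoff, W. and Somayasa, W. (2009). The Limit of the Partial
Sums Process of Spatial Least Squares Residuals, \emph{Journal of
Multivariate Analysis} 100: 2167--2177.
\item Breitung, J. (2002). Nonparametric Tests for Unit Roots and
Cointegration, \emph{Journal of Econometrics} 108: 343--363.
\item Davydov, Yu.~A., Lifshits, M.~A., and Smorodina, N.~V. (1998).
\emph{Local Properties of Distributions of Stochastic Functionals},
Providence: American Mathematical Society.
\item Kvist, O. and Vera-Vald\'es, J.~E. (2026). Cointegration by Parts:
Locating Cointegration in Time, arXiv:2609.10020.
\item Kwiatkowski, D., Phillips, P.~C.~B., Schmidt, P., and Shin, Y.
(1992). Testing the Null Hypothesis of Stationarity against the
Alternative of a Unit Root, \emph{Journal of Econometrics} 54: 159--178.
\item MacNeill, I.~B. (1978). Limit Processes for Sequences of Partial
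Sums of Regression Residuals, \emph{Annals of Probability} 6: 695--698.
\item Park, J.~Y. and Phillips, P.~C.~B. (1988). Statistical Inference
in Regressions with Integrated Processes: Part 1, \emph{Econometric
Theory} 4: 468--497.
\item Steland, A. (2007). Monitoring Procedures to Detect Unit Roots and
Stationarity, \emph{Econometric Theory} 23: 1108--1135; arXiv:1001.1831.
\item Steland, A. (2010). Sequentially Updated Residuals and Detection
of Stationary Errors in Polynomial Regression Models, arXiv:1001.1845.
\end{list}

\end{document}
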